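\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\T{\top}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\Tr{\mathrm{Tr}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Diag{\mathrm{Diag}}
\def\err{\mathrm{err}}
\def\corr{\mathrm{corr}}
\def\I{\mathcal{I}}
\def\Sp{\mathcal{S}}
\def\ev{\mathbf{e}}
\def\one{\mathbf{1}}
\def\bphi{\bar{\phi}}
\def\stok{s_{\mathrm{tok}}}
\def\skron{s_{\mathrm{kron}}}
\def\sidf{s_{\mathrm{idf}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Approximating influence functions of a softmax layer by TF-IDF scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence functions compare two gradients through the inverse Gauss-Newton Hessian. \citet{klochkov} noticed that in a bag-of-words model the result is a TF-IDF score. We show how much of this survives in the softmax output layer of a neural language model with $K$ tokens, $d$ features and arbitrary weights. Two of our results concern random pairs of examples labelled by the model. For any features and damping, a TF-IDF score with one weight matrix per token explains at least half of the variance of the layer's influence. If quadratic forms of the features concentrate, a Kronecker-factored score matches the undamped influence up to relative error $O(\log(K/\gamma)/\sqrt d)$, where $\gamma$ is the spectral gap of the token confusion graph. The third result holds in every direction. For Gaussian features, the population Hessian is within a factor $O(1+R^3)$ of an explicit matrix built from token frequencies and feature moments, where $R$ bounds the standard deviation of logit differences. The factor does not depend on $K$, $d$ or the frequencies, and the bound extends to smooth strongly log-concave features. With this matrix as a preconditioner and large enough batches, the number of LiSSA steps does not depend on the damping. The constant one half is optimal, and the other two rates are optimal up to constant factors.
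\end{abstract}

\section{Introduction}

A language model does not tell us which training texts are responsible for its predictions. Influence functions \citep{koh} estimate this by a product of a training gradient, an inverse Hessian and a test gradient. Following \citet{bae}, the Hessian is now usually the damped Gauss-Newton Hessian.

The inverse is handled in three ways. One can compute it with the iterative solver LiSSA \citep{agarwal}, replace the Hessian by a Kronecker product as in K-FAC \citep{martens,grosse}, or omit it and compare raw gradients. \citet{klochkov} derive the hyperparameters of LiSSA from the spectrum of the Hessian, with a number of steps inversely proportional to the damping. They also ask what the inverse contributes. They answer this for a bag-of-words model: the inverse divides by token frequencies, so influence is a form of TF-IDF. A related derivation from Fisher kernels is due to \citet{elkan}. The comparison has practical content, since lexical retrieval is a strong baseline for attribution \citep{akyurek}; see also \citet{anders}.

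A bag-of-words model ignores the context. We study the softmax output layer of a neural model, where each probability depends on the context through a feature vector. \citet{ran} report that influence signals concentrate in this layer. Its Hessian is also the Fisher information of multinomial logistic regression. The Hessian couples all pairs of tokens, and the couplings are functions of the same features that K-FAC treats as independent of them.

Only special cases of this matrix are well understood. For two classes and Gaussian features with no intercept, its smallest nonzero eigenvalue is of order $R^{-3}$ when the logit scale $R$ is large \citep{ostrovskii,chardon}. For many classes, the usual bound goes through the smallest predicted probability, and it deteriorates with $K$ and exponentially with the logits \citep[e.g.,][]{amani}. The block of the biases also appears in entropic optimal transport. There \citet{delalande} and \citet{chizat} bound it from below for log-concave laws with bounded support, with a constant that depends on the size of the support. \citet{kunstner} relate the diagonal blocks to class frequencies, and \citet{dong} prove near block-diagonality at random initialization. The Kronecker form is exact for linear networks with squared loss \citep{bernacchia}, while for classification \citet{papyan} proposes a class-wise correction.

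We prove three bounds that hold at every value of the weights and biases. The first two measure the mean squared error on pairs of examples labelled by the model. With no distributional assumption on the features, a token-wise TF-IDF score has correlation at least $1/\sqrt2$ with the influence of the layer. When quadratic forms of the features concentrate, the error of the Kronecker-factored score is only logarithmic in the vocabulary size and the inverse spectral gap, and it decreases with the width. When the features are Gaussian, or smooth and strongly log-concave, the Hessian is spectrally equivalent to a TF-IDF matrix. The loss in this equivalence is the same $R^3$ as for two balanced classes, however many tokens there are and however rare they are. We know of no earlier bound of this kind for many classes, and of no earlier accuracy guarantee for Kronecker-factored influence in a softmax layer at arbitrary weights.

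Section~\ref{sec:tight} shows that all three bounds are tight. In Section~\ref{sec:lost} we compare with raw gradients, and deduce a weaker statement for the influence of the whole network.

\section{Background and notation}

A network maps a random context $x$ to features $\phi\in\R^d$, $d\ge1$. We write $\bphi=(1,\phi)$ and always assume that $M=\E\bphi\bphi^\T$ is finite and nonsingular. The output layer predicts token $k\in\{1,\dots,K\}$, $K\ge2$, with probability
\[
p_k(\phi)=\frac{\exp(b_k+w_k^\T\phi)}{\sum_l\exp(b_l+w_l^\T\phi)} .
\]
Below, $y$ is drawn from $p(\phi)$, and $q_k=\E p_k$ is the frequency of token $k$. For an example $z=(x,y)$, the gradient of the log-likelihood in $(b_k,w_k)_k$ is $g=r\otimes\bphi$, where $r=\ev_y-p(\phi)$. The Gauss-Newton Hessian of the layer is
\[
H=\E\big[(\Diag(p)-pp^\T)\otimes\bphi\bphi^\T\big]=\E gg^\T .
\]
Up to the conventional sign, the influence between $z$ and $z'$ at damping $\lambda\ge0$ is
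\[
\I(z,z')=g^\T(H+\lambda)^{-1}g' .
\]

\paragraph{The confusion graph.}
Identify a parameter direction $f=(c_k,v_k)_k$ with the affine functions $f_k(\phi)=c_k+v_k^\T\phi$. Then
\begin{equation}\label{eq:form}
f^\T Hf=\E\,\Var\big(f_y(\phi)\mid\phi\big)=\sum_{k<l}\E\,p_kp_l\,(f_k-f_l)^2 .
\end{equation}
Hence the kernel of $H$ consists of the common shifts $\one\otimes a$. Its orthogonal complement $\Sp$ has dimension $N=(K-1)(d+1)$ and contains all gradients. For an edge $\alpha=\{k,l\}$, put $\omega_\alpha=\E p_kp_l$ and $\delta_\alpha=\ev_k-\ev_l$. The \emph{confusion graph} has these edge weights, and its Laplacian is
\[
G=\E[\Diag(p)-pp^\T]=\sum_\alpha\omega_\alpha\delta_\alpha\delta_\alpha^\T .
\]
We write $\gamma>0$ for the smallest eigenvalue of $G$ on $\one^\perp$. Singular matrices are inverted on their range.

\paragraph{TF-IDF scores.}
Averaged over a document, $r_k$ is the frequency of term $k$ minus its predicted frequency. A TF-IDF score multiplies these quantities token by token and downweights the common tokens. We compare $\I$ with three scores:
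\begin{align*}
\stok&=\sum_k r_kr_k'\;\bphi^\T(2H_{kk}+\lambda)^{-1}\bphi',
\qquad H_{kk}=\E\,p_k(1-p_k)\bphi\bphi^\T,\\
\skron&=g^\T(G\otimes M+\lambda)^{-1}g',\\
\sidf&=\Big(\sum_k\frac{r_kr_k'}{q_k}\Big)\;\bphi^\T M^{-1}\bphi' .
\end{align*}
The last is the bag-of-words score multiplied by a whitened similarity of the two contexts. The first has a separate weight matrix for each token. The second is the K-FAC score. At $\lambda=0$ it differs from $\sidf$ only in using $G^{-1}$ in place of $\Diag(q)^{-1}$.

\paragraph{Measuring the error.}
For a symmetric matrix $P$, let $s_P=g^\T Pg'$. When $z,z'$ are independent, with labels drawn from the model, $s_P$ has mean zero and
\begin{equation}\label{eq:inner}
\langle s_P,s_Q\rangle:=\E\,s_Ps_Q=\Tr(HPHQ).
\end{equation}
We set $\err(s)=\|s-\I\|/\|\I\|$ in this norm. If $\err(s)<1$, the Pearson correlation satisfies $\corr(s,\I)\ge\sqrt{1-\err(s)^2}$.

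\section{Approximation of the Hessian and choice of IDF weights}\label{sec:main}

The first bound applies to any distribution of contexts, including the uniform distribution on the set used for training.

\begin{theorem}\label{thm:any}
For any features, weights, biases and damping $\lambda\ge0$,
\[
\err(\stok)^2\le\tfrac12,\qquad\text{and hence}\qquad\corr(\stok,\I)\ge1/\sqrt2 .
\]
\end{theorem}

To make the error small, and to use one matrix $M$ for all tokens, we need a condition on the features. Let $\xi=M^{-1/2}\bphi$. We ask that for some $\kappa>0$,
\begin{equation}
\boxed{\E\exp\big((\xi^\T U\xi-\Tr\, U)/\kappa\big)\le2\quad\text{for all symmetric $U$ with $\|U\|_F=1$.}}
\tag{F.1}\label{F1}
\end{equation}
Every nondegenerate Gaussian law satisfies this with $\kappa=4$. It also holds with $\kappa=O(a^2)$ when the whitened features are the output of an $a$-Lipschitz network with Gaussian input; see Section~\ref{app:cond}. It is a condition on the population, and we do not expect a finite training set to satisfy it with a small $\kappa$.

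Damping reduces the number of features that matter. Let $\sigma_1\ge\dots\ge\sigma_{d+1}$ be the eigenvalues of $M$, and put
\[
n(t)=\Tr\,G^2(G+t)^{-2},\qquad d_\lambda=\sum_j\frac{n(\lambda/\sigma_j)}{n(\lambda/\sigma_1)} .
\]
Then $d_0=d+1$, and $\sum_j\sigma_j^2/\sigma_1^2\le d_\lambda\le d+1$ for every $\lambda$.

\begin{theorem}\label{thm:kron}
Suppose that \eqref{F1} holds and $0\le\lambda\le\sigma_1\|G\|$. Put
\[
L=\log\frac{2K^2}{\max(\gamma,\lambda/\sigma_1)},\qquad\varepsilon=\frac{\kappa L}{\sqrt{d_\lambda}} .
\]
If $\varepsilon\le1/4$, then $\err(\skron)\le2\varepsilon$. For $\lambda=0$ and any value of $\varepsilon$,
\[
\err(\skron)\le\varepsilon,\qquad\err(\sidf)\le\varepsilon+\chi,\qquad\text{where }\chi^2=\frac1{K-1}\sum_k\frac{\Var(p_k)}{q_k} .
\]
\end{theorem}

The two terms of the last bound have different origins. The term $\varepsilon$ comes from separating tokens from contexts. It can be small even for a confident model with $K\gg d$. The term $\chi$ comes from replacing the confusion graph by frequencies. Since $\Var(p_k)/q_k=\E[p_k\mid y=k]-q_k$, it is small when most tokens in the vocabulary receive a low probability even where they occur. It vanishes for a bag-of-words model.

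A bound on the average error allows exceptional directions, and those determine the speed of an iterative solver. To control all directions, we assume that $\phi$ has a density $e^{-V}$ with $V\in C^2(\R^d)$ such that, for some $\Sigma\succ0$ and $\beta\ge1$,
\begin{equation}
\boxed{\Sigma^{-1}\preceq\nabla^2V\preceq\beta\,\Sigma^{-1}.}
\tag{F.2}\label{F2}
\end{equation}
Set $R=\max_{k,l}\|\Sigma^{1/2}(w_k-w_l)\|$. For Gaussian features with covariance $\Sigma$, we have $\beta=1$, and $R$ is the largest standard deviation of a difference of two logits. Let $\mu_k=\E[\phi\mid y=k]$, and define matrices $D$ and $\bar D$ by
\[
f^\T Df=\sum_kq_k\big(f_k(\mu_k)^2+v_k^\T\Sigma v_k\big),\qquad
f^\T\bar Df=\min_a\,(f-\one\otimes a)^\T D\,(f-\one\otimes a).
\]
They play the roles of $\Diag(q)$ and $\Diag(q)-qq^\T$ in the bag-of-words model. For $g\in\Sp$, maximizing $2g^\T f-f^\T\bar Df$ over $f$ gives $g^\T\bar D^{-1}g=g^\T D^{-1}g$. Thus, for two gradients,
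\begin{equation}\label{eq:centred}
g^\T\bar D^{-1}g'=\sum_k\frac{r_kr_k'}{q_k}\Big(1+(\phi-\mu_k)^\T\Sigma^{-1}(\phi'-\mu_k)\Big).
\end{equation}
This is a TF-IDF score in which contexts are centred at the mean context of each token.

\begin{theorem}\label{thm:spec}
Suppose that \eqref{F2} holds. Then, for every $K$, $d$ and choice of biases,
\begin{equation}\label{eq:gap}
\frac{\Diag(q)-qq^\T}{1+\sqrt{\pi/8}\,R}\preceq G\preceq\Diag(q)-qq^\T ,
\end{equation}
and
\begin{equation}\label{eq:spec}
\frac{\bar D}{\Lambda}\preceq H\preceq\bar D,\qquad\Lambda=(R+2)(R^2+2\beta).
\end{equation}
\end{theorem}

Adding $\lambda I$ to both $H$ and $\bar D$ preserves \eqref{eq:spec}. The theorem makes no assumption on the examples being compared. For instance, the undamped self-influence of any example, with any label, lies between \eqref{eq:centred} and $\Lambda$ times \eqref{eq:centred}. Also, \eqref{eq:gap} gives $\gamma\ge q_{\min}/(1+R)$. So for Gaussian features, the bound on the undamped Kronecker error in Theorem~\ref{thm:kron} depends on $R$ only through a logarithm.

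\begin{remark}
The Hessian is linear in the law of $\phi$. Suppose this law is a mixture whose components satisfy \eqref{F2}, each with its own $\Sigma$ and with common bounds on $\beta$ and $R$. Then \eqref{eq:spec} holds with $\bar D$ replaced by the average of the components' matrices. The number of clusters and their separation do not enter $\Lambda$. This covers any features with added Gaussian noise, at the price of counting frequencies within each component.
\end{remark}

\paragraph{Hyperparameters of LiSSA.}
The matrix $\bar D$ is block diagonal up to a correction of rank $d+1$, so $\bar D+\lambda$ can be inverted explicitly. We use it as a preconditioner. For $g\in\Sp$, start from $u^0=0$ and set
\[
u^t=u^{t-1}-\tfrac12(\bar D+\lambda)^{-1}\big[(\tilde H_t+\lambda)u^{t-1}-g\big],
\]
where $\tilde H_t$ is the Hessian on a fresh batch of $|B|$ independent contexts.

\begin{corollary}\label{cor:lissa}
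Suppose that \eqref{F2} holds and $\lambda\ge0$. Let $u^\star=(H+\lambda)^{-1}g$ and $\tau=C(d+R^2)/q_{\min}$, where $C$ is an absolute constant. If $|B|\ge2\tau$, then
\[
\E\|u^t-u^\star\|_{H+\lambda}^2\le\Lambda\Big[\Big(1-\frac1{2\Lambda}\Big)^t+\frac\tau{|B|}\Big]\,\|u^\star\|_{H+\lambda}^2 .
\]
\end{corollary}

The step size is a constant, and the contraction rate depends only on $R$ and $\beta$, even at $\lambda=0$. The unpreconditioned rule of \citet{klochkov} takes on the order of $\lambda_{\max}(H)/\lambda$ steps. Our gain is in the number of steps: a batch must be large enough to contain the rarest token about $d+R^2$ times.

\section{Tightness of the bounds}\label{sec:tight}

All three theorems are tight already for Gaussian features.

\begin{proposition}\label{prop:tight}
Let $\lambda=0$. In (a)--(c) the features are standard Gaussian.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is a layer in which every score $\sum_kr_kr_k'\,\bphi^\T P_k\bphi'$ with $P_k\succeq0$ has $\err^2\ge1/2-\eta$.
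\item[(b)] There are constants $c,m_0>0$ such that for all $m_0\le m\le d$, some layer with $K=2^m$ equally frequent tokens has $L=O(\log K)$ and $\err(\skron)\ge c\log K/\sqrt d$.
\item[(c)] For all $K\ge2$, $d\ge1$ and $R>0$ there is a layer in which the denominator in \eqref{eq:gap} cannot be less than $\sqrt{\pi/8}\,R$, and $\Lambda$ in \eqref{eq:spec} cannot be less than $R^3/6$.
\item[(d)] For $\phi$ uniform on $\{\pm1\}$ and $\Sigma=1$, where \eqref{F2} fails, inequality \eqref{eq:spec} can require $\Lambda\ge e^R/4$.
\end{enumerate}
\end{proposition}

Consider Gaussian features, with $R$ and $1/q_{\min}$ at most polynomial in $K$. By Theorem~\ref{thm:kron}, the undamped Kronecker score is asymptotically exact for all such layers when $\log K=o(\sqrt d)$. By part (b), this can fail once $\log K$ is of order $\sqrt d$.

\section{What is lost without the inverse Hessian?}\label{sec:lost}

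The raw gradient product $g^\T g'$ is dominated by frequent tokens, whereas the undamped influence spreads its variance over the whole vocabulary. Under Zipf's law the two can be almost unrelated.

\begin{corollary}\label{cor:zipf}
Let $\phi\sim\mathcal N(0,I_d)$ with $d\ge2$, let $\lambda=0$, and suppose that $q_k\propto1/k$. For an absolute constant $C$,
\[
\corr(g^\T g',\I)\le\frac{C\Lambda\log K}{\sqrt K},\qquad
\err(\sidf)\le\frac{C\log(K(1+R))}{\sqrt d}+\frac{e^{R^2}}{\sqrt{K-1}} .
\]
Moreover, the condition number of $H$ on $\Sp$ is at least $K/(6\Lambda)$.
\end{corollary}

Keep $R$ fixed and let $K\to\infty$ with $\log K=o(\sqrt d)$. The correlation with the influence then tends to zero for raw gradients and to one for TF-IDF. In this regime, dividing by token frequencies accounts for the entire effect of the inverse Hessian on typical scores.

Part of this effect remains when the other layers are included. Let $H_{\mathrm{all}}$ and $\I_{\mathrm{all}}$ be the Gauss-Newton Hessian and the influence of a differentiable network with $N_{\mathrm{all}}$ parameters. We assume that $H_{\mathrm{all}}$ is finite and that the output layer shares no parameters with the other layers.

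\begin{corollary}\label{cor:full}
For any such network and any $\lambda\ge0$, with labels drawn from the model,
\[
\corr(\stok,\I_{\mathrm{all}})\ge\sqrt{\varrho/2},\qquad
\varrho=\frac{\Tr\,H^2(H+\lambda)^{-2}}{\Tr\,H_{\mathrm{all}}^2(H_{\mathrm{all}}+\lambda)^{-2}} .
\]
For $\lambda=0$ we have $\varrho\ge N/N_{\mathrm{all}}$.
\end{corollary}

Here $\varrho$ is the output layer's share of the effective number of parameters. The bound is informative when this share is not small.

\section{Conclusion}

The link between influence and TF-IDF extends from bag-of-words models to softmax layers with arbitrary weights. On examples labelled by the model, it accounts for half of the variance with no distributional assumption. For concentrated features and sufficiently wide layers, it accounts for nearly all of the variance once frequencies are replaced by the confusion graph. For smooth strongly log-concave features it holds in every direction, up to a factor cubic in the logit scale.

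Theorems~\ref{thm:kron} and~\ref{thm:spec} concern the population Hessian of the output layer. We have not proved their analogues for hidden layers or for a finite set on which the layer was fitted. We have also not measured how well trained transformers satisfy \eqref{F1} or \eqref{F2}.

\appendix

\section{Postponed proofs from Section~\ref{sec:main}}

Throughout, $A=H+\lambda$ and $\Pi=HA^{-1}$, so that $\|\I\|=\|\Pi\|_F$ and $H\Pi=H-\lambda\Pi$.

\subsection{Proof of Theorem~\ref{thm:any}}

We may take $\lambda>0$, since both scores converge as $\lambda\downarrow0$. Let $H_0$ be the block-diagonal matrix with blocks $H_{kk}$, and let $P=(2H_0+\lambda)^{-1}$. Applying $(f_k-f_l)^2\le2f_k^2+2f_l^2$ in \eqref{eq:form} gives $H\preceq2H_0$. Hence
\[
P\preceq A^{-1},\qquad\Pi=I-\lambda A^{-1}\preceq I-\lambda P=2H_0P .
\]
The first inequality and \eqref{eq:inner} give $\|s_P\|^2\le\langle s_P,\I\rangle$.

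By the Schur complement formula, $(A^{-1})_{kk}\succeq(A_{kk})^{-1}$. Therefore $\Pi_{kk}\preceq X_{kk}$, where $X=H_0(H_0+\lambda)^{-1}$. The matrices $P$, $H_0$ and $X$ are block diagonal, positive semidefinite and commute. It follows that
\begin{align*}
\langle s_P,\I\rangle&=\Tr\,P(H-\lambda\Pi)\ge\Tr\,P(H_0-\lambda X)=\Tr(PH_0X),\\
\|\I\|^2&=\Tr\,\Pi^2\le2\,\Tr(H_0P\,\Pi)\le2\,\Tr(PH_0X).
\end{align*}
Thus $\langle s_P,\I\rangle\ge\|\I\|^2/2$, and $\|s_P-\I\|^2\le\|\I\|^2-\langle s_P,\I\rangle\le\|\I\|^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:kron}}

\paragraph{One edge.}
For $\alpha=\{k,l\}$, let $\Delta_\alpha=\omega_\alpha^{-1}\E\,p_kp_l(\xi\xi^\T-I)$. If $\Delta_\alpha\neq0$, put $U=\Delta_\alpha/\|\Delta_\alpha\|_F$ and $Z=\xi^\T U\xi-\Tr\,U$. After reweighting by $p_kp_l/\omega_\alpha$, the mean of $Z$ is $\|\Delta_\alpha\|_F$. Jensen's inequality and \eqref{F1} give
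\begin{equation}\label{eq:edge}
\|\Delta_\alpha\|_F\le\kappa\log\big(\omega_\alpha^{-1}\E\,p_kp_l\,e^{Z/\kappa}\big)\le\kappa\log(2/\omega_\alpha).
\end{equation}
This standard estimate is an analogue of the level-two inequality of \citet{talagrand}.

\paragraph{All edges.}
We work on $\Sp$. Put $\hat H=G\otimes M$, $P=(\hat H+\lambda)^{-1}$, $\lambda'=\lambda/\sigma_1$ and $E=P^{1/2}(H-\hat H)P^{1/2}$. We have $P\preceq(G+\lambda')^{-1}\otimes M^{-1}$, and for symmetric $Y$ the quantity $\Tr(PYPY)$ is increasing in $P\succeq0$. With $a_\alpha=\sqrt{\omega_\alpha}\,(G+\lambda')^{-1/2}\delta_\alpha$, we obtain
\[
\|E\|_F^2\le\Big\|\sum_\alpha a_\alpha a_\alpha^\T\otimes\Delta_\alpha\Big\|_F^2
=\sum_{\alpha,\alpha'}\langle a_\alpha,a_{\alpha'}\rangle^2\,\Tr(\Delta_\alpha\Delta_{\alpha'})
\le\sum_\alpha t_\alpha\|\Delta_\alpha\|_F^2 ,
\]
where $t_\alpha=\sum_{\alpha'}\langle a_\alpha,a_{\alpha'}\rangle^2=\omega_\alpha\,\delta_\alpha^\T G(G+\lambda')^{-2}\delta_\alpha$. The last step uses $2\Tr(\Delta_\alpha\Delta_{\alpha'})\le\|\Delta_\alpha\|_F^2+\|\Delta_{\alpha'}\|_F^2$. From the definition of $G$ and the identity $\sum_\alpha\delta_\alpha\delta_\alpha^\T=KI-\one\one^\T$,
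\[
\sum_\alpha t_\alpha=n(\lambda'),\qquad\sum_\alpha t_\alpha/\omega_\alpha=K\,\Tr\,G(G+\lambda')^{-2}.
\]
The function $\log^2$ is concave on $[e,\infty)$, and $2/\omega_\alpha\ge8$. By \eqref{eq:edge} and Jensen's inequality,
\[
\|E\|_F^2\le\kappa^2\,n(\lambda')\,\log^2\frac{2K\,\Tr\,G(G+\lambda')^{-2}}{n(\lambda')} .
\]
The fraction is at most $2K/\gamma$. If $0<\lambda'\le\|G\|$, it is also at most $2K^2/\lambda'$, because $n(\lambda')\ge1/4$ and $x/(x+\lambda')^2\le1/(4\lambda')$. Since $\|P\hat H\|_F^2=d_\lambda\,n(\lambda')$, we conclude that
\begin{equation}\label{eq:E}
\|E\|_F\le\varepsilon\,\|P\hat H\|_F .
\end{equation}

\paragraph{The Kronecker score.}
The matrix $H^{1/2}A^{-1/2}$ is a contraction, and $A^{1/2}PA^{1/2}$ has the same eigenvalues as $P^{1/2}AP^{1/2}=I+E$. Hence
\[
\|\skron-\I\|=\|H^{1/2}(P-A^{-1})H^{1/2}\|_F\le\|A^{1/2}PA^{1/2}-I\|_F=\|E\|_F .
\]
Also $\|\skron\|=\|P\hat H+E\|_F$, so $\|\I\|\ge(1-2\varepsilon)\|P\hat H\|_F$ by \eqref{eq:E}. This gives $\err(\skron)\le2\varepsilon$ when $\varepsilon\le1/4$. For $\lambda=0$ we have $\|\I\|=\|P\hat H\|_F=\sqrt N$, and so $\err(\skron)\le\varepsilon$.

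\paragraph{The IDF score.}
Let $\lambda=0$ and $Q=\Diag(q)^{-1}\otimes M^{-1}$, now on the whole parameter space. By \eqref{eq:inner}, $\|\sidf-\I\|^2=\sum_{i=1}^N(\nu_i-1)^2$, where $\nu_i$ are the nonzero eigenvalues of $H^{1/2}QH^{1/2}$. They are also the nonzero eigenvalues of $Q^{1/2}HQ^{1/2}$. The projection onto the range of the latter matrix is $\Pi'=(I-\sqrt q\sqrt q^\T)\otimes I$. Thus
\[
\|\sidf-\I\|=\|Q^{1/2}HQ^{1/2}-\Pi'\|_F\le\|Q^{1/2}(H-\hat H)Q^{1/2}\|_F+\|Q^{1/2}\hat HQ^{1/2}-\Pi'\|_F .
\]
The first term is at most $\|E\|_F\le\varepsilon\sqrt N$, because $H-\hat H=\hat H^{1/2}E\hat H^{1/2}$ and $\hat H\preceq Q^{-1}$. For the second, note that $G=\Diag(q)-qq^\T-\Cov(p)$. The term therefore equals $\|T\otimes I\|_F$, where $T=\Diag(q)^{-1/2}\Cov(p)\,\Diag(q)^{-1/2}$. Since $0\preceq T\preceq I$, its square is at most $(d+1)\Tr\,T=\chi^2N$. \qed

\subsection{Proof of Theorem~\ref{thm:spec}}

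Replacing $\phi$ by $\Sigma^{-1/2}\phi$ transforms $H$ and $\bar D$ by the same congruence, so we take $\Sigma=I$. We use the Poincar\'e inequality of \citet{bl}: under a density $e^{-W}$ with $\nabla^2W\succeq I$, we have $\Var\,F\le\E\|\nabla F\|^2$. We also use
\begin{equation}\label{eq:derivs}
\nabla\log p_k=w_k-\E[w_y\mid\phi],\qquad
0\preceq-\nabla^2\log p_k=\Cov(w_y\mid\phi)\preceq\tfrac14R^2I .
\end{equation}
The last bound holds because, for a unit vector $\theta$, the values $\theta^\T w_k$ lie in an interval of length $R$.

We begin with \eqref{eq:gap}. Fix $c\in\R^K$, and put $F(\phi)=\E[c_y\mid\phi]$ and $h(\phi)=\Var(c_y\mid\phi)$. Both functions are bounded and Lipschitz. We have $c^\T Gc=\E h$ and $c^\T(\Diag(q)-qq^\T)c=\E h+\Var\,F$. So it is enough to prove
\begin{equation}\label{eq:needle}
\Var\,F\le\sqrt{\pi/8}\,R\;\E h .
\end{equation}

\paragraph{The inequality on a line.}
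Restrict $F$ and $h$ to a line $\phi=\phi_0+t\theta$ with $\|\theta\|=1$. Let $t$ have a density $\rho$ such that $\rho(t)e^{t^2/2}$ is log-concave, and let $\Phi$ be its distribution function. Put $\psi(t)=\E[\theta^\T w_y\mid\phi]$. Then $\psi'=\Var(\theta^\T w_y\mid\phi)\ge0$ and $\int\psi'\le R$. Moreover, $F'=\Cov(c_y,\theta^\T w_y\mid\phi)$, so $F'^2\le h\psi'$. Consequently,
\[
|F'(s)F'(t)|\le\tfrac12\big(h(s)\psi'(t)+h(t)\psi'(s)\big).
\]
We insert this into Hoeffding's covariance identity, a standard route to weighted Poincar\'e inequalities \citep[see][]{saumard}:
\begin{align*}
\Var\,F&=\iint\Phi(s\wedge t)\big(1-\Phi(s\vee t)\big)F'(s)F'(t)\,ds\,dt\\
&\le\iint\Phi(s\wedge t)\big(1-\Phi(s\vee t)\big)h(s)\psi'(t)\,ds\,dt
\le R\int\Phi(s)\big(1-\Phi(s)\big)h(s)\,ds .
\end{align*}

At an interior point $s$ of the support, there is an $a$ such that $\rho(s+u)\le\rho(s)e^{-au-u^2/2}$ for all $u$. Let $\mathsf m(a)=\int_0^\infty e^{-au-u^2/2}du$ be Mills' ratio. Then $1-\Phi(s)\le\rho(s)\mathsf m(a)$ and $\Phi(s)\le\rho(s)\mathsf m(-a)$. The function $1/\mathsf m$ is convex on $\R$ \citep{sampford}, so
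\[
\frac{\rho}{\Phi(1-\Phi)}=\frac\rho{1-\Phi}+\frac\rho\Phi\ge\frac1{\mathsf m(a)}+\frac1{\mathsf m(-a)}\ge\frac2{\mathsf m(0)}=\sqrt{8/\pi}.
\]
This proves \eqref{eq:needle} for every such law on a line.

\paragraph{Reduction to lines.}
We use the bisection argument of \citet{pw}. Condition $\phi$ on a ball, and subtract a constant from $c$ so that $F$ has mean zero there. We claim that for every $\delta>0$ the ball can be cut into finitely many convex bodies such that $F$ has mean zero on each body, and each body lies within distance $\delta$ of a line.

To see this, take a body on which $F$ has mean zero, and a two-dimensional plane. For each unit vector in the plane, exactly one hyperplane normal to it halves the area of the body's projection onto the plane. The integral of $Fe^{-V}$ over the part of the body on the positive side is continuous and odd in the vector. It therefore vanishes for some vector, and we cut there. Repeating this makes the areas of all projections arbitrarily small. A planar convex set of small area has small width, so each piece becomes thin in one direction. We continue in each piece with a plane orthogonal to the thin directions already found, until there are $d-1$ of them. This proves the claim.

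Now condition on one body, and project $\phi$ orthogonally onto its line. If $t$ is the coordinate along the line, then $V-t^2/2$ is convex. Marginals of log-concave functions are log-concave \citep{prekopa}, so the law of $t$ is of the type treated above. The projection changes $F$ and $h$ by $O(\delta)$, uniformly over the bodies. Hence \eqref{eq:needle} holds on each body with an additive error $O(\delta)$. Since $F$ has the same mean on all bodies, we can average these inequalities. Letting $\delta\to0$ and then enlarging the ball proves \eqref{eq:needle}, and with it \eqref{eq:gap}.

\paragraph{The upper bound on $H$.}
By \eqref{eq:derivs}, the law of $\phi$ given $y=k$ has potential $V-\log p_k$, whose Hessian is at least $I$. Its covariance is therefore at most $I$, and
\[
f^\T Hf\le\E f_y(\phi)^2\le\sum_kq_k\big(f_k(\mu_k)^2+\|v_k\|^2\big)=f^\T Df .
\]
The left side does not change under common shifts, so $H\preceq\bar D$.

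\paragraph{The lower bound: slopes.}
After a common shift we may assume that $\E v_y=0$ and $\E f_y(\phi)=0$. Write $\E_{kl}$ and $\Var_{kl}$ for the law of $\phi$ reweighted by $p_kp_l$. Its potential $W=V-\log p_k-\log p_l$ satisfies $I\preceq\nabla^2W\preceq\beta'I$, where $\beta'=\beta+R^2/2$. For a unit vector $\theta$, integration by parts gives
\[
\E_{kl}\big[(\theta^\T\phi-\E_{kl}\theta^\T\phi)\,\partial_\theta W\big]=1,\qquad
\E_{kl}(\partial_\theta W)^2=\E_{kl}\,\partial_\theta^2W\le\beta' .
\]
Cauchy-Schwarz yields the Cram\'er-Rao bound $\Var_{kl}(\theta^\T\phi)\ge1/\beta'$. We apply it to each edge in \eqref{eq:form}, and then apply \eqref{eq:gap} to each coordinate of $(v_k)_k$:
\begin{equation}\label{eq:slopes}
f^\T Hf\ge\frac1{\beta'}\sum_{k<l}\omega_{\{k,l\}}\|v_k-v_l\|^2\ge\frac{\E\|v_y\|^2}{\beta'\,(1+\sqrt{\pi/8}\,R)} .
\end{equation}

\paragraph{The lower bound: values at the means.}
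Now let $F(\phi)=\sum_kp_k(\phi)f_k(\phi)$. Its gradient is $\E[v_y\mid\phi]+\Cov(w_y,f_y(\phi)\mid\phi)$. By \eqref{eq:derivs}, the squared norm of the second term is at most $\frac14R^2\,\Var(f_y(\phi)\mid\phi)$. The Poincar\'e inequality gives
\[
\Var\,F\le2\,\E\|v_y\|^2+\tfrac12R^2\,f^\T Hf .
\]
Since $f_k(\mu_k)=\E[f_y(\phi)\mid y=k]$, we have $\sum_kq_kf_k(\mu_k)^2\le\E f_y(\phi)^2=f^\T Hf+\Var\,F$. Combining this with \eqref{eq:slopes},
\[
f^\T\bar Df\le f^\T Df\le\big(1+\tfrac12R^2\big)f^\T Hf+3\,\E\|v_y\|^2\le\beta'\big(4+3\sqrt{\pi/8}\,R\big)f^\T Hf .
\]
Finally, $3\sqrt{\pi/8}<2$ and $\beta'(4+2R)=\Lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:lissa}}

All iterates lie in $\Sp$. Let $P=(\bar D+\lambda)^{-1}$, and let $H_\phi$ be the Hessian of a single context. We first show that
\begin{equation}\label{eq:noise}
\E\|H_\phi f\|_P^2\le\tau\,f^\T Hf .
\end{equation}
This is a preconditioned form of the batch condition assumed by \citet{klochkov}. Since $H_\phi f\in\Sp$, we have $\|H_\phi f\|_P\le\|H_\phi f\|_{D^{-1}}$, and in bounding the latter we may take $\Sigma=I$. The $k$th block of $H_\phi f$ is $p_k\sum_lp_l(f_k-f_l)\,\bphi$. By Jensen's inequality and $p_k\le1$,
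\[
\|H_\phi f\|_{D^{-1}}^2\le\frac1{q_{\min}}\sum_{k\ne l}p_kp_l\,(f_k-f_l)^2\big(1+\|\phi-\mu_k\|^2\big).
\]
For a log-concave random vector $X$, we have $(\E\|X\|^4)^{1/2}\le C_1\E\|X\|^2$ with an absolute constant $C_1$ \citep{borell}. So by Cauchy-Schwarz,
\[
\E_{kl}\big[(f_k-f_l)^2\|\phi-\mu_k\|^2\big]\le C_1^2\;\E_{kl}(f_k-f_l)^2\;\E_{kl}\|\phi-\mu_k\|^2 .
\]
The laws proportional to $p_kp_l^{\,t}e^{-V}$, $0\le t\le1$, all satisfy the Poincar\'e inequality. For a unit vector $\theta$, the derivative in $t$ of the mean of $\theta^\T\phi$ is $\Cov(\theta^\T\phi,\log p_l)$. This is at most $R$ in absolute value, because $\log p_l$ is $R$-Lipschitz. Thus $\|\E_{kl}\phi-\mu_k\|\le R$ and $\E_{kl}\|\phi-\mu_k\|^2\le d+R^2$. Summing over the edges proves \eqref{eq:noise}.

Let $e^t=u^t-u^\star$. Theorem~\ref{thm:spec} gives $P^{-1}/\Lambda\preceq A\preceq P^{-1}$ on $\Sp$. Conditionally on the past, and using $|B|\ge2\tau$,
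\begin{align*}
\E\|e^t\|_{P^{-1}}^2&\le\|e^{t-1}\|_{P^{-1}}^2-\tfrac34\|e^{t-1}\|_A^2+\frac\tau{4|B|}\|u^{t-1}\|_H^2\\
&\le\Big(1-\frac1{2\Lambda}\Big)\|e^{t-1}\|_{P^{-1}}^2+\frac\tau{2|B|}\|u^\star\|_A^2 .
\end{align*}
It remains to iterate and to use $\|e^0\|_{P^{-1}}^2\le\Lambda\|u^\star\|_A^2$. \qed

\subsection{Motivation for Condition~\ref{F1}}\label{app:cond}

Let $\zeta$ be the centred and whitened version of $\phi$. Then $\xi$ is an orthogonal image of $(1,\zeta)$. Hence $Z=\xi^\T U\xi-\Tr\,U$ has the form $2u^\T\zeta+\zeta^\T U'\zeta-\Tr\,U'$, with $2\|u\|^2+\|U'\|_F^2\le1$.

\paragraph{Gaussian features.}
Diagonalize $U'$, with eigenvalues $a_i$. For $t=1/4$,
\[
\log\E e^{tZ}=\sum_i\Big(-ta_i-\tfrac12\log(1-2ta_i)+\frac{2t^2u_i^2}{1-2ta_i}\Big)\le\frac{t^2}{1-2t}=\frac18 .
\]
So \eqref{F1} holds with $\kappa=4$.

\paragraph{Concentrated features.}
Suppose that every convex $1$-Lipschitz function of $\zeta$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/a^2}$, where $a\ge1$. \citet{adamczak} shows that then, for an absolute constant $c>0$,
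\[
\Pr\big(|\zeta^\T U'\zeta-\Tr\,U'|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{a^4\|U'\|_F^2},\frac t{a^2\|U'\|}\Big\}\Big).
\]
The linear term is sub-Gaussian, so \eqref{F1} holds with $\kappa=O(a^2)$. This includes Lipschitz images of Gaussian vectors and the uniform law on a sphere.

\section{Counter-examples for Section~\ref{sec:tight}}

\paragraph{Part (a).}
Take $d=1$ and $K=2J$. Give both tokens $2j-1$ and $2j$ the logit $t(2j\phi-j^2)$. As $t\to\infty$, pair $j$ takes all the probability on the interval $I_j$ of points whose nearest element of $\{1,\dots,J\}$ is $j$. So $H$ tends to
\[
H_\infty=\tfrac14\sum_j(\ev_{2j-1}-\ev_{2j})(\ev_{2j-1}-\ev_{2j})^\T\otimes\E\big[1_{I_j}\bphi\bphi^\T\big],
\]
which has rank $2J$ and positive definite diagonal blocks. By \eqref{eq:inner},
\[
1-\err(s_P)^2\le\corr(s_P,\I)^2=\frac{(\Tr\,PH)^2}{N\,\Tr(PHPH)},\qquad N=2(2J-1).
\]
With $H_\infty$ in place of $H$, the right side is at most $2J/N$ by Cauchy-Schwarz. Its convergence is uniform over the compact set of block-diagonal $P\succeq0$ of norm one, since $\Tr\,PH_\infty>0$ on that set. The ratio is invariant under scaling of $P$, and $2J/N\to1/2$. It remains to take $J$ large and then $t$ large.

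\paragraph{Part (b).}
Index the tokens by $k\in\{\pm1\}^m$, and let $w_k=(k,0)$ and $b_k=0$. Then $q_k=1/K$ and $R=2\sqrt m$, so $L=O(m)$ by \eqref{eq:gap}. The pairs $(\phi_i,y_i)$ are independent, with $\E[y_i\mid\phi]=\tanh\phi_i$. Hence, as $m\to\infty$, the average $w_y^\T\phi/m$ tends in probability to $a=\E\,\phi_1\tanh\phi_1>0$, and
\[
\E p_y=\big(\tfrac12+\tfrac12\E\tanh^2\phi_1\big)^m\to0 .
\]
For large $m$, with probability at least $1/2$ we thus have both $w_y^\T\phi\ge am/2$ and $p_y\le1/2$. The $K$ orthonormal vectors $f^{(k)}=\ev_k\otimes(0,w_k)/\sqrt m$ then satisfy
\[
\sum_kf^{(k)\T}Hf^{(k)}=\frac1m\E\big[(1-p_y)(w_y^\T\phi)^2\big]\ge\frac{a^2m}{16}.
\]
This is a lower bound on the sum of the $K$ largest eigenvalues of $H$. Since $\hat H=G\otimes I\preceq I/K$, we have $H^{1/2}\hat H^{-1}H^{1/2}\succeq KH$. The $K$ largest eigenvalues $\nu_i$ of the left side therefore average at least $a^2m/16$. For large $m$,
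\[
\err(\skron)^2=\frac1N\sum_{i=1}^N(\nu_i-1)^2\ge\frac{(a^2m/16-1)^2}{d+1}.
\]

\paragraph{Parts (c) and (d).}
Give token $1$ the logit $R\phi_1$, and give every other token the logit $-\log(K-1)$. Then $q_1=1/2$ and $p_1(1-p_1)=\ell(R\phi_1)$, where $\ell(t)=e^t/(1+e^t)^2$ is the logistic density, whose variance is $\pi^2/3$. For Gaussian features,
\[
G_{11}\le\frac1{\sqrt{2\pi}\,R},\qquad q_1(1-q_1)=\frac14 ,
\]
which proves the claim about \eqref{eq:gap}. Next, take $f_1(\phi)=\phi_1$ and $f_k=0$ for $k>1$. The slopes alone give $f^\T\bar Df\ge q_1(1-q_1)=1/4$, whereas
\[
f^\T Hf=\E\,\ell(R\phi_1)\phi_1^2\le\frac{\pi^2}{3\sqrt{2\pi}\,R^3}<\frac3{2R^3}.
\]
For $\phi=\pm1$, the same $f$ has $f^\T\bar Df\ge1/4$ and $f^\T Hf=\ell(R)\le e^{-R}$. \qed

\section{Postponed proofs from Section~\ref{sec:lost}}

\subsection{Proof of Corollary~\ref{cor:zipf}}

We have $1/(1+\log K)\le q_1\le2/3$ and $q_{\min}=q_1/K$. For a unit vector $\theta$ and $f=\ev_1\otimes(0,\theta)$, Theorem~\ref{thm:spec} gives $f^\T Hf\ge q_1(1-q_1)/\Lambda\ge q_1/(3\Lambda)$. Hence $\Tr\,H^2\ge d\,q_1^2/(3\Lambda)^2$, while $\Tr\,H\le d+1$. The first bound follows from $\corr(g^\T g',\I)=\Tr\,H/\sqrt{N\,\Tr\,H^2}$.

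For the second bound, apply Theorem~\ref{thm:kron} with $\kappa=4$ and $\gamma\ge q_{\min}/(1+R)$. Since $\log p_k$ is $R$-Lipschitz, Gaussian concentration and Jensen's inequality give
\[
\E p_k^2\le\exp(2\,\E\log p_k+2R^2)\le e^{2R^2}q_k^2 .
\]
Therefore $\chi^2\le e^{2R^2}/(K-1)$.

Finally, take a unit vector $\theta\perp\mu_K$ and $f=\ev_K\otimes(0,\theta)$. Then $f^\T Hf\le f^\T Df=q_{\min}$, and the projection of $f$ onto $\Sp$ has squared norm $1-1/K\ge1/2$. So the smallest eigenvalue of $H$ on $\Sp$ is at most $2q_1/K$, and the largest is at least $q_1/(3\Lambda)$. \qed

\subsection{Proof of Corollary~\ref{cor:full}}

Let $P=(2H_0+\lambda)^{-1}$ as in the proof of Theorem~\ref{thm:any}, and let $\Pi_{\mathrm{out}}$ be the output-layer block of $H_{\mathrm{all}}(H_{\mathrm{all}}+\lambda)^{-1}$. The same block of $H_{\mathrm{all}}$ is $H$, so the Schur complement formula gives $\lambda\Pi_{\mathrm{out}}\preceq\lambda\Pi$. Applying \eqref{eq:inner} to the whole network,
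\[
\langle\stok,\I_{\mathrm{all}}\rangle=\Tr\,P(H-\lambda\Pi_{\mathrm{out}})\ge\Tr\,P(H-\lambda\Pi)=\langle\stok,\I\rangle\ge\frac{\|\stok\|\,\|\I\|}{\sqrt2}.
\]
The claim follows since $\varrho=\|\I\|^2/\|\I_{\mathrm{all}}\|^2$. At $\lambda=0$ this ratio equals $N/\mathrm{rank}(H_{\mathrm{all}})$. \qed

\end{document}
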